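# One-Cold Entropy: Sharp Bounds and the Limit of Zero-Error Coding over Unit-Cost Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's one-cold Poisson channel (OCPC) with perfect feedback generalizes prefix codes. The role of the Huffman code length is played by the one-cold entropy $\bar H_{\mathsf L}(S)$, for which general bounds were left open. We prove that $H(S)+C_{\mathsf L}-\ln 2\le\bar H_{\mathsf L}(S)<H(S)+C_{\mathsf L}$ for every non-constant finite source and every number of bands $\mathsf L\ge2$, where $C_{\mathsf L}$ is the capacity. Both constants are optimal. We then compare the perfect OCPC ($\mathsf L=\infty$) with all *unit-cost* channels, namely continuous-time channels whose maximal leakage is at most one nat per unit time. We show that zero-error transmission with feedback over such a channel takes expected time at least $\sum_s p_s(\psi(1/p_s)+\gamma)$, where $p_s$ are the source probabilities, $\psi$ is the digamma function and $\gamma$ is Euler's constant. In this class, the perfect OCPC is exactly optimal for uniform messages, and less than one bit from optimal for every finite source. Long blocks from a non-uniform memoryless source must lose more than one bit. Finally, computing $\bar H_\infty(S)$ exactly is #P-hard.

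## I. Introduction

How long does it take to convey a source exactly, using a channel that can be cut into arbitrarily short pieces? For noiseless bits, which cannot be cut, the answer is classical. Huffman coding [2] exceeds the entropy by less than one bit, and by at most $p_{\max}+0.087$ bits if no symbol has probability above $p_{\max}$ [3].

Since discrete random variables are not infinitely divisible [4], Li [1] proposed the one-cold Poisson channel (OCPC) as a divisible currency of information. The encoder blocks one of $\mathsf L$ bands at a time, and every other band produces detections at unit rate. With perfect feedback, each detection rules out some values of the source $S$. The optimal expected decoding time, multiplied by the capacity $C_{\mathsf L}$, is the *one-cold entropy* $\bar H_{\mathsf L}(S)$. Li evaluated it for $\mathsf L=2$, for ternary sources, and for uniform sources with $\mathsf L=\infty$, and left general bounds open. The immediate bounds are $H(S)\le\bar H_{\mathsf L}(S)<C_{\mathsf L}(H(S)/\ln2+1)$, obtained from the capacity and from using only two bands. For $\mathsf L\ge3$, their gap grows linearly with $H(S)$.

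The case $\mathsf L=2$ is a continuous-time version of the binary erasure channel with feedback. For that channel, Huffman coding gives the exact zero-error limit for uniform messages [5], [6], and Yavas [7] recently extended the formula to positive error probabilities. Huffman coding also yields zero-error feedback codes for the Gaussian channel, with normalized energy within a constant of the entropy [8]. These schemes send one bit at a time, which cannot reach capacity when $\mathsf L\ge3$. Converses with feedback usually bound the drift of a function of the posterior, such as the Shannon entropy [9] or a Rényi entropy [7]. We follow this method with a different function.

Our results concern zero-error transmission of non-constant finite sources.

- For every $\mathsf L$, the redundancy $\bar H_{\mathsf L}(S)-H(S)$ ranges over exactly the interval $[C_{\mathsf L}-\ln2,\,C_{\mathsf L})$. The upper bound is met by a polynomial-time encoder, and the two bounds give Kraft inequalities for one-cold trees.
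- Consider any continuous-time channel whose maximal leakage [10] is at most one nat per unit time. The expected decoding time is at least $H(S)+1-\ln2$, and at least the *harmonic entropy* $\sum_sp_s(\psi(1/p_s)+\gamma)$. So no such channel improves on the time $\sum_{m=1}^{\mathsf M-1}1/m$ given in [1] for $\mathsf M$ equiprobable messages.
- As $p_{\max}\to0$, the redundancy over any such channel is at least $\gamma-o(1)$, where $\gamma\approx0.577$ nats. The perfect OCPC approaches $\gamma$ if and only if the self-information concentrates. For long blocks of a non-uniform memoryless source, the redundancy is at least $\gamma+1/8-o(1)$, which exceeds the worst case of Huffman coding.
- Computing $\bar H_\infty(S)$ exactly is #P-hard, whereas Huffman's algorithm handles $\mathsf L=2$.

### Notations

Entropy is in nats. The source $S$ has finite support $\mathcal S$ with $|\mathcal S|\ge2$, and $S'$ is an independent copy of $S$. Write $p_s:=\mathbb P(S=s)$, $p(A):=\sum_{s\in A}p_s$, $p_{\max}:=\max_sp_s$ and $\iota(s):=-\ln p_s$. The harmonic number is $h_x:=\psi(x+1)+\gamma$, so $h_n=\sum_{i=1}^n1/i$ for integers $n\ge0$. The number of bands is $\mathsf L\in\{2,3,\ldots\}\cup\{\infty\}$. Blocked bands are completely silent, i.e., $\alpha=0$ in [1]. The capacity $C_{\mathsf L}=-(\mathsf L-1)\ln(1-1/\mathsf L)$ increases from $C_2=\ln2$ to $C_\infty=1$.

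## II. Sharp Bounds on the One-Cold Entropy

We first restate the definitions of [1] in terms of partitions.

**Definition 1.** An *$\mathsf L$-ary one-cold tree* has nodes labelled by nonempty subsets of $\mathcal S$, with root $\mathcal S$. Singletons are leaves. Every other node $A$ carries a partition of $A$ into nonempty blocks $A_1,\ldots,A_k$ with $2\le k\le\mathsf L$, and has children $A\setminus A_1,\ldots,A\setminus A_k$.

At node $A$, the encoder silences band $i$ if $S\in A_i$. The first detection among the $k$ bands, say in band $j$, moves both parties to $A\setminus A_j$. Let $\ell_s$ be the expected time to reach a leaf given $S=s$. The *one-cold entropy* $\bar H_{\mathsf L}(S)$ is the minimum of $C_{\mathsf L}\sum_sp_s\ell_s$ over all trees.

At a node with $k$ blocks, the mean wait is $1/(k-1)$, and the $k-1$ children containing $S$ are equally likely to come next. Hence $U(A):=p(A)\bar H_{\mathsf L}(S\,|\,S\in A)$ vanishes on singletons, and otherwise

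$$U(A)=\min_{A_1,\ldots,A_k}\frac{C_{\mathsf L}\,p(A)+\sum_{i=1}^kU(A\setminus A_i)}{k-1}.\tag{1}$$

This is the recursion used as the definition in [1]. We also write $\mathcal H(A):=\sum_{s\in A}p_s\ln(p(A)/p_s)$ and $R(A):=U(A)-\mathcal H(A)$.

**Theorem 2.** *For every $\mathsf L$,*

$$H(S)+C_{\mathsf L}-\ln2\;\le\;\bar H_{\mathsf L}(S)\;<\;H(S)+C_{\mathsf L}.$$

*Every value in $[C_{\mathsf L}-\ln2,\,C_{\mathsf L})$ is the redundancy of some source.*

The window is one bit wide for every $\mathsf L$. For $\mathsf L=2$ it is the usual window for prefix codes.

**Corollary 3.** *The expected times of every $\mathsf L$-ary one-cold tree satisfy $\sum_se^{-C_{\mathsf L}(\ell_s-1)}\le2$. Conversely, if real numbers $\ell_s$ satisfy $\sum_se^{-C_{\mathsf L}(\ell_s-1)}\le1$, then some tree drawn with common randomness has expected time at most $\ell_s$ for each $s$.*

The upper bound rests on the following lemma, which adds symbols in increasing order of probability.

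**Lemma 4.** *If $A\ne\emptyset$, $s\notin A$ and $p_s\ge\max_{r\in A}p_r$, then $R(A\cup\{s\})<R(A)+C_{\mathsf L}p_s$.*

*Proof.* Write $C:=C_{\mathsf L}$ and $\beta:=1-1/\mathsf L$. For $\mathsf L<\infty$ and $x\ge0$, let

$$V(x):=C\min_{j\in\{0,1,\ldots\}}\Big(1+\frac{j}{\mathsf L-1}+\beta^jx\Big).$$

Comparing consecutive terms gives $V(x)=C(1+x)$ for $x\le1/\beta$, and $V(x)=V(\beta x)+C/(\mathsf L-1)$ for $x>1/\beta$. For $\mathsf L=\infty$, let $V(x):=1+x$ for $x\le1$, and $V(x):=2+\ln x$ for $x>1$. In both cases $V$ is concave and nondecreasing.

We need one property of $V$. Suppose $x>1/\beta$, and take at most $\mathsf L-1$ numbers $x_i\in[0,x]$ with $\sum_ix_i\ge\beta x$. Then

$$\sum_i\big(V(x)-V(x-x_i)\big)\ge C.\tag{2}$$

For $\mathsf L<\infty$, pad with zeros to $\mathsf L-1$ terms. By Jensen's inequality, the sum is at least $(\mathsf L-1)(V(x)-V(\beta x))=C$. For $\mathsf L=\infty$, it is at least $V'(x)\sum_ix_i\ge1$.

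Let $x:=p(A)/p_s$. We show by induction on $|A|$ that

$$U(A\cup\{s\})\le U(A)+p_sV(x).\tag{3}$$

If $x\le1/\beta$, use the partition into $\{s\}$ and $A$ in (1). Otherwise $x>1$, so $|A|\ge2$. Take an optimal partition $A_1,\ldots,A_k$ of $A$, and put $x_i:=p(A_i)/p_s$.

If $k<\mathsf L$, give $s$ its own block. By (1) and the induction hypothesis,

$$\begin{aligned}k\,U(A\cup\{s\})&\le Cp_s+Cp(A)+U(A)+\sum_{i=1}^k\big(U(A\setminus A_i)+p_sV(x-x_i)\big)\\&=k\,U(A)+p_s\Big(C+\sum_{i=1}^kV(x-x_i)\Big).\end{aligned}$$

If $k=\mathsf L$, add $s$ to a least probable block, say $A_{\mathsf L}$. The same calculation gives

$$(\mathsf L-1)\,U(A\cup\{s\})\le(\mathsf L-1)\,U(A)+p_s\Big(C+\sum_{i<\mathsf L}V(x-x_i)\Big),$$

where $\sum_{i<\mathsf L}x_i\ge\beta x$. In both cases, (2) gives (3).

We have $\mathcal H(A\cup\{s\})-\mathcal H(A)=p_sg(x)$, where $g(x):=(1+x)\ln(1+x)-x\ln x$. It remains to show $V(x)<g(x)+C$.

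For $0<x\le1$, concavity gives $g(x)\ge xg(1)>x\ge Cx$, as required. For $x\ge1$,

$$g(x)=\ln x+(1+x)\ln(1+1/x)>\ln x+1,$$

so it suffices to show $V(x)\le\ln x+2C$. This is clear for $\mathsf L=\infty$. For $\mathsf L<\infty$, choose $j$ with $y:=\beta^jx\in[1,1/\beta]$. Since $C/(\mathsf L-1)=\ln(1/\beta)$, we get $V(x)\le C+\ln x+(Cy-\ln y)$. The last term is convex in $y$, and equals $C$ at both endpoints. ∎

We now prove Theorem 2 and Corollary 3.

*Proof.* The upper bound follows by applying Lemma 4 repeatedly, starting from a least probable symbol.

For the lower bound, take an optimal partition of $A$, and let $q_i:=p(A_i)/p(A)$. Direct expansion and Jensen's inequality give

$$(k-1)\mathcal H(A)-\sum_i\mathcal H(A\setminus A_i)=-p(A)\sum_i(1-q_i)\ln(1-q_i)\le C_k\,p(A).$$

Hence

$$(k-1)R(A)\ge(C_{\mathsf L}-C_k)\,p(A)+\sum_iR(A\setminus A_i).$$

We deduce by induction that $R(A)\ge(C_{\mathsf L}-\ln2)p(A)$ for $|A|\ge2$. If $k=2$, the first term suffices, since the others are nonnegative. If $k\ge3$, no child is a singleton, and $\sum_ip(A\setminus A_i)=(k-1)p(A)$.

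Binary sources have $\bar H_{\mathsf L}(S)=C_{\mathsf L}$, while their entropy ranges over $(0,\ln2]$. This gives every value in the interval.

For the corollary, let $Z:=\sum_se^{-C_{\mathsf L}(\ell_s-1)}$. Every distribution $p$ satisfies

$$C_{\mathsf L}\sum_sp_s\ell_s\ge H(S)+C_{\mathsf L}-\ln Z,$$

with equality for $p_s=e^{-C_{\mathsf L}(\ell_s-1)}/Z$. For a tree, this choice of $p$ and the lower bound give $Z\le2$. If $Z\le1$, the upper bound shows that for each $p$ with full support, some tree has mean time at most $\sum_sp_s\ell_s$. By continuity this holds for all $p$, and the minimax theorem gives the required random tree. ∎

**Remark 5.** The proof of Lemma 4 is constructive. To partition a node, scan its symbols in a fixed order of increasing probability, and apply the three cases in the proof of (3) to the partition built so far. The same induction bounds the cost of the resulting tree by $H(S)+C_{\mathsf L}$. Only the visited nodes, at most $|\mathcal S|-1$ of them, need to be computed.

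## III. Zero-Error Converse for Unit-Cost Channels

To compare the OCPC with other channels, we need a common price. We use maximal leakage [10], which for discrete memoryless channels is also the asymptotic cost of exact simulation [11].

**Definition 6.** A *zero-error scheme* consists of a filtration $(\mathcal F_t)_{t\ge0}$, representing the decoder's knowledge, and a stopping time $\tau$. We require that $\mathcal F_0$ is independent of $S$, and that the posterior $\pi_t(s):=\mathbb P(S=s\,|\,\mathcal F_t)$ is almost surely a point mass on $\{\tau\le t\}$. The scheme has *unit cost* if there is $\delta_0>0$ such that, for all $t\ge0$ and $0<\delta<\delta_0$,

$$\mathbb E\Big[\max_{s:\,\pi_t(s)>0}\frac{\pi_{t+\delta}(s)}{\pi_t(s)}\,\Big|\,\mathcal F_t\Big]\le e^{\delta}.\tag{4}$$

Let $w_s$ be the density of the observation in $(t,t+\delta]$, given the past and $S=s$. By Bayes' rule, the left side of (4) is $\int\max_sw_s$, whose logarithm is the maximal leakage. Any randomness used by the encoder may be included in $\mathcal F_0$, since this only helps the decoder. A noiseless bit delivered at a fixed instant violates (4), so divisibility is part of the definition.

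Feedback codes for the OCPC have unit cost. Relative to the channel with no band blocked, each $w_s$ takes only the values $0$ and $e^\delta$. The same holds for the fractional OCPC of [1, Remark 6], in which the encoder blocks any set of measure $1$ in a continuum $[0,\mathsf L)$ of frequencies.

More generally, unit cost follows from the simulation bound that [1, Theorem 12] proves for the perfect OCPC.

**Proposition 7.** *Consider a time-invariant continuous-time memoryless channel whose inputs can be concatenated freely. Suppose that, for a constant $c_0$, all $T>0$ and all small $\epsilon$, duration $T$ can be simulated within total variation $\epsilon$ for every input, using common randomness and $\mathsf M$ messages with $\ln\mathsf M\le T+\ln\ln(1/\epsilon)+c_0$. Then every zero-error code for this channel with a positive feedback delay has unit cost.*

*Proof.* If $\delta$ is below the delay, then given the past, the input on $(t,t+\delta]$ is a function of $S$. So it suffices to take $n\ge2$ inputs of duration $\delta$, with output densities $w_1,\ldots,w_n$, and show that $\lambda:=\int\max_iw_i\le e^\delta$.

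Send $N$ of these inputs in succession, chosen independently and uniformly. Maximum likelihood decoding recovers all of them with probability $(\lambda/n)^N$. Through a simulation with $\mathsf M$ messages, the success probability is at most $\mathsf Mn^{-N}$. Taking $\epsilon=n^{-N}$ gives

$$\lambda^N\le\mathsf M+1\le e^{N\delta+c_0}N\ln n+1.$$

Let $N\to\infty$. ∎

Define the *harmonic entropy* $G(S)$ and the function $d$ by

$$G(S):=\sum_sp_s\,h_{1/p_s-1},\qquad d(r,s):=\Big(\frac{p_r-p_s}{p_r+p_s}\Big)^2=\tanh^2\frac{\iota(r)-\iota(s)}2.$$

**Theorem 8.** *Every zero-error scheme with unit cost satisfies*

$$\mathbb E[\tau]\ge H(S)+1-\ln2\tag{5}$$

*and*

$$\mathbb E[\tau]\ge G(S)+\tfrac18\,\mathbb E[d(S,S')].\tag{6}$$

**Corollary 9.** *Among zero-error schemes with unit cost, the least expected time for $S$ uniform on $\mathsf M$ values is $h_{\mathsf M-1}$, attained by the perfect OCPC. For every source, $\mathbb E[\tau]>\bar H_\infty(S)-\ln2$.*

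We first reduce the problem to an inequality on subsets. A *fractional partition* of $A$ is a function $\mu\ge0$ on the nonempty subsets of $A$ with $\sum_{B\ni s}\mu(B)=1$ for each $s\in A$. Write $|\mu|:=\sum_B\mu(B)$. The proof below cuts each likelihood into level sets, a standard device that also underlies slice sampling [12].

**Lemma 10.** *Let $f$ be a real function on the nonempty subsets of $\mathcal S$ that vanishes on singletons. Suppose that for every $A$ and every fractional partition $\mu$ of $A$,*

$$f(A)-\sum_B\mu(B)f(B)\le(|\mu|-1)\,p(A).\tag{7}$$

*Then every zero-error scheme with unit cost has $\mathbb E[\tau]\ge f(\mathcal S)$.*

*Proof.* Assume $\mathbb E[\tau]<\infty$, and fix $\delta<\delta_0$. Let $\rho_j(s):=\pi_{j\delta}(s)/\pi_{(j-1)\delta}(s)$, with $0/0:=0$. For nonempty $B\subseteq A$, let $\lambda_j(A,B)$ be the Lebesgue measure of the set of $u>0$ for which $\{s\in A:\rho_j(s)>u\}=B$. Then

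$$\sum_{B\ni s}\lambda_j(A,B)=\rho_j(s)\quad(s\in A),\qquad\sum_B\lambda_j(A,B)=\max_{s\in A}\rho_j(s).$$

Define $m_0(A):=\mathbf 1\{A=\mathcal S\}$ and $m_j(B):=\sum_{A\supseteq B}m_{j-1}(A)\lambda_j(A,B)$. By induction,

$$p_s\sum_{A\ni s}m_j(A)=\pi_{j\delta}(s).$$

In particular, $\sum_Am_j(A)p(A)=1$. Hence $\Phi_j:=\sum_Am_j(A)f(A)$ is uniformly bounded, and it vanishes on $\{\tau\le j\delta\}$.

If $m_{j-1}(A)>0$, then $\pi_{(j-1)\delta}$ is positive on $A$. Since the posterior is a martingale, $\mu(B):=\mathbb E[\lambda_j(A,B)\,|\,\mathcal F_{(j-1)\delta}]$ is then a fractional partition of $A$. By (4), $|\mu|\le e^\delta$. Multiplying (7) by $m_{j-1}(A)$ and summing over $A$,

$$\Phi_{j-1}-\mathbb E[\Phi_j\,|\,\mathcal F_{(j-1)\delta}]\le(e^\delta-1)\,\mathbf 1\{\tau>(j-1)\delta\}.$$

Take expectations and sum over $j$. As $\mathbb E[\Phi_j]\to0$, we obtain $f(\mathcal S)\le(e^\delta-1)(1+\mathbb E[\tau]/\delta)$. Let $\delta\to0$. ∎

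We now prove Theorem 8 and Corollary 9.

*Proof.* We verify (7) for two functions $f$, both homogeneous of degree one in $p$. So fix $A$ with $|A|\ge2$, normalize $p(A)=1$, and fix $\mu$. Let $q_B:=1-p(B)$. Since $\sum_B\mu(B)p(B)=1$, we have $|\mu|-1=\sum_B\mu(B)q_B$. Thus (7) reads

$$X(f):=f(A)-\sum_B\mu(B)\big(f(B)+q_B\big)\le0.$$

*Step 1: pairing.* Take distinct $r,s\in A$. The sets containing $s$ but not $r$ have the same total weight $\theta_{rs}$ as the sets containing $r$ but not $s$. Indeed, both weights equal one minus the weight of the sets containing both.

Draw $B_s$ from the first family and $B_r$ from the second, with probabilities proportional to $\mu$. Write $\mathbb E_{rs}$ for the expectation, and read terms with $\theta_{rs}=0$ as zero. Put $q:=q_{B_s}$ and $q':=q_{B_r}$, so that

$$p_r\le q<1,\qquad p_s\le q'<1.$$

Expanding $q_B=\sum_{r\in A\setminus B}p_r$ shows that, for any function $F$,

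$$\sum_{B\ne A}\mu(B)q_B\sum_{s\in B}p_sF(B,s)=\sum_{\{r,s\}}p_rp_s\theta_{rs}\,\mathbb E_{rs}\big[F(B_s,s)+F(B_r,r)\big].\tag{8}$$

*Step 2: proof of (5).* Let $\kappa:=1-\ln2$ and $f(B):=\mathcal H(B)+\kappa\,p(B)\mathbf 1\{|B|\ge2\}$. Let

$$\phi(x):=x+(1-x)\ln(1-x)=\sum_{j\ge2}\frac{x^j}{j(j-1)}.$$

Direct expansion gives

$$X(f)=\sum_{B\ne A}\mu(B)\big(\kappa(1-q_B)\mathbf 1\{|B|=1\}-\phi(q_B)\big).$$

This is the left side of (8) with

$$F(B,s)=\frac{\kappa\mathbf 1\{|B|=1\}}{q_B}-\frac{\phi(q_B)}{q_B(1-q_B)}.$$

If neither $B_s$ nor $B_r$ is a singleton, both terms on the right of (8) are negative. Otherwise, say $B_s=\{s\}$, so that $q'\ge p_s=1-q$. The function $J(x):=\kappa/x-\phi(x)/(x(1-x))$ is decreasing. So the two terms sum to at most

$$J(q)+J(1-q)=\frac{-q\ln q-(1-q)\ln(1-q)-\ln2}{q(1-q)}\le0.$$

Hence $X(f)\le0$, and Lemma 10 gives (5).

*Step 3: the harmonic term.* For (6), we take $f=f_1+f_2$, where

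$$f_1(B):=\sum_{s\in B}p_s\big(\psi(p(B)/p_s)+\gamma\big),$$

$$f_2(B):=\frac14\sum_{\{r,s\}\subseteq B}p_rp_s\,d(r,s)\Big(\frac1{p(B)}+\frac{p_r+p_s}{p(B)^2}\Big).$$

Both vanish on singletons, and $f(\mathcal S)$ is at least the right side of (6). For a pair $\{r,s\}$, put

$$\Delta:=|p_r-p_s|,\quad u:=q-p_r\ge0,\quad v:=q'-p_s\ge0,\quad\Gamma:=\tfrac14\big(2\Delta^2+(1+2\Delta)(u+v)\big).$$

We claim that

$$X(f_1)\le-\sum_{\{r,s\}}p_rp_s\theta_{rs}\,\mathbb E_{rs}[\Gamma].\tag{9}$$

Let $b(x):=x/(1-e^{-x})$ and $c(x):=(e^x-1)/x$. Then $b(x)c(x)=e^x$, and $c$ is increasing. Also $b'\ge1/2$ on $(0,\infty)$, because $b(x)-x/2=(x/2)\coth(x/2)$ is increasing there. The formula $\psi(y)-\psi(x)=\int_0^\infty\frac{e^{-xt}-e^{-yt}}{1-e^{-t}}\,\mathrm dt$ gives

$$\psi\Big(\frac1{p_s}\Big)-\psi\Big(\frac{1-q_B}{p_s}\Big)=q_B\int_0^\infty e^{-t}c(q_Bt)\,b(p_st)\,\mathrm dt.$$

Moreover, $\int_0^\infty e^{-t}c(q_Bt)b(q_Bt)\,\mathrm dt=1/p(B)$. Therefore $X(f_1)$ is the left side of (8) with

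$$F(B,s)=\int_0^\infty e^{-t}c(q_Bt)\big(b(p_st)-b(q_Bt)\big)\,\mathrm dt.$$

Rearranging, and using $b'\ge1/2$ and $\int_0^\infty te^{-t}c(qt)\,\mathrm dt=1/(1-q)$,

$$\begin{aligned}-F(B_s,s)-F(B_r,r)&=\int_0^\infty e^{-t}\Big(c(qt)\big(b(q't)-b(p_st)\big)+c(q't)\big(b(qt)-b(p_rt)\big)\\&\qquad\qquad\quad+\big(c(qt)-c(q't)\big)\big(b(qt)-b(q't)\big)\Big)\mathrm dt\\&\ge\frac12\Big(\frac v{1-q}+\frac u{1-q'}+\frac{(q-q')^2}{(1-q)(1-q')}\Big).\end{aligned}\tag{10}$$

By symmetry assume $p_r\ge p_s$. Then $q\ge\Delta$ and $q-q'=\Delta+u-v$. Put $w:=\Delta-\Delta^2/2$, and apply $y^2/(1-\Delta)\ge2wy-(1-\Delta)w^2$ with $y=q-q'$. The expression in parentheses on the last line of (10) is at least

$$(1+2w)\,u+\Big(\frac1{1-\Delta}-2w\Big)v+2w\Delta-(1-\Delta)w^2.$$

Since $w\ge\Delta/2$ and $1/(1-\Delta)\ge1+\Delta+\Delta^2$, we have

$$\begin{aligned}1+2w&\ge\tfrac12+\Delta,\\\tfrac1{1-\Delta}-2w&\ge\tfrac12+\Delta+2\big(\Delta-\tfrac12\big)^2,\\2w\Delta-(1-\Delta)w^2&=\Delta^2+\Delta w^2-\Delta^4/4\ge\Delta^2.\end{aligned}$$

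So (10) is at least $\Gamma$, which proves (9).

*Step 4: the correction term.* Fix $\{r,s\}$, and let $z:=p_r+p_s$. Let $\theta_0$ be the total weight of the sets containing neither $r$ nor $s$. Then $\sum_B\mu(B)q_B=|\mu|-1=\theta_{rs}+\theta_0$. The sets containing neither contribute at most $\theta_0$ to this sum, and those containing exactly one contribute $\theta_{rs}\mathbb E_{rs}[q+q']$. Hence

$$\sum_{B\supseteq\{r,s\}}\mu(B)q_B\ge\theta_{rs}\,\mathbb E_{rs}[1-z-u-v].$$

The sets containing both have total weight $1-\theta_{rs}$, and $1/p(B)+z/p(B)^2\ge1+z+(1+2z)q_B$. Therefore

$$\begin{aligned}1+z-\sum_{B\supseteq\{r,s\}}\mu(B)\Big(\frac1{p(B)}+\frac z{p(B)^2}\Big)&\le\theta_{rs}\,\mathbb E_{rs}\big[1+z-(1+2z)(1-z-u-v)\big]\\&=\theta_{rs}\,\mathbb E_{rs}\big[2z^2+(1+2z)(u+v)\big].\end{aligned}$$

Multiply by $p_rp_s\,d(r,s)/4$, and use $d(r,s)=\Delta^2/z^2$ with $\Delta\le z$. Summing over pairs,

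$$f_2(A)-\sum_B\mu(B)f_2(B)\le\sum_{\{r,s\}}p_rp_s\theta_{rs}\,\mathbb E_{rs}[\Gamma].$$

Together with (9), this gives $X(f)\le0$, and Lemma 10 gives (6).

For the corollary, a uniform source has $G(S)=h_{\mathsf M-1}$. The tree that always partitions into singletons attains this time [1]. The last claim follows from (5) and Theorem 2. ∎

**Remark 11.** Lemma 10 also identifies the exact optimum for every source. Let $f^*$ vanish on singletons, and otherwise let

$$f^*(A):=\min_\mu\Big((|\mu|-1)p(A)+\sum_B\mu(B)f^*(B)\Big),$$

where $\mu$ ranges over fractional partitions with $\mu(A)=0$. Every fractional partition is a convex combination of such a $\mu$ and the trivial one, so $f^*$ satisfies (7).

The fractional OCPC with $\mathsf L\ge|\mathcal S|$ attains $f^*(\mathcal S)$. At node $A$, give each $B$ a sub-band of width $\mu(B)/(|\mu|-1)$, blocked by the symbols in $A\setminus B$. Each symbol blocks total width $1$. The first detection arrives after mean time $|\mu|-1$, and leads to $B\ni S$ with probability $\mu(B)$. We do not know whether $f^*(\mathcal S)<\bar H_\infty(S)$ for some source.

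## IV. Redundancy of Long Messages

Gallager's bound [3] makes the Huffman redundancy small whenever $p_{\max}$ is small. No such bound holds at unit cost.

**Theorem 12.** *Every zero-error scheme with unit cost satisfies*

$$\mathbb E[\tau]\ge H(S)+\gamma(1-p_{\max})+\tfrac18\,\mathbb E[d(S,S')].\tag{11}$$

*Along a sequence of sources with $p_{\max}\to0$, we have $\bar H_\infty(S)-H(S)\to\gamma$ if and only if $\iota(S)-\iota(S')\to0$ in probability.*

**Corollary 13.** *Let $S^n$ consist of $n$ independent copies of $S$, and let $t_n$ be the least expected time of a zero-error scheme with unit cost for $S^n$. If $S$ is uniform, then $t_n-nH(S)\to\gamma$. Otherwise,*

$$\ln2<\gamma+\tfrac18\le\liminf_{n\to\infty}\big(t_n-nH(S)\big)\le\limsup_{n\to\infty}\big(t_n-nH(S)\big)\le1.$$

*The same statements hold with $\bar H_\infty(S^n)$ in place of $t_n$.*

We now prove Theorem 12 and Corollary 13.

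*Proof.* The function $x(\ln x-\psi(x))$ is positive and decreasing (see, e.g., [13]). Indeed, it equals $\int_0^\infty e^{-t}\vartheta(t/x)\,\mathrm dt$, where $\vartheta(y):=1/(1-e^{-y})-1/y$ is positive and increasing. Its value at $x=1$ is $\gamma$. Hence $h_{1/p_s-1}\ge\iota(s)+\gamma(1-p_s)$, and (6) gives (11). The "only if" part follows from (11).

For the "if" part, fix $\epsilon\in(0,1/2)$. Eventually there is $a>0$ such that the *typical* symbols, those with $e^{-\epsilon}a\le p_s\le a$, have total probability at least $1-\epsilon$. Note that $a\le e^\epsilon p_{\max}\to0$.

Divide $A:=\{s:p_s\le a\}$ into groups as follows. Start with singletons, and repeatedly merge two atypical groups of probability at most $a/2$ each. The resulting groups $D_1,\ldots,D_N$ have probability at most $a$, and $N\le(e^\epsilon+2\epsilon)/a+1$.

Using the groups as blocks in (1), induction on $N$ gives

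$$U(A)\le p(A)h_{N-1}+\sum_iU(D_i).$$

On the other hand,

$$\mathcal H(A)\ge p(A)\ln\frac{p(A)}a+\sum_i\mathcal H(D_i).$$

The typical groups are singletons, so $\sum_iR(D_i)\le\epsilon$ by Theorem 2. By Lemma 4, adding the symbols outside $A$ in increasing order of probability raises $R$ by at most $\epsilon$. Since $h_{N-1}\le\ln N+\gamma$ and $p(A)\ge1-\epsilon$,

$$\bar H_\infty(S)-H(S)\le\gamma+\ln\frac{e^\epsilon+2\epsilon+a}{1-\epsilon}+2\epsilon.$$

Take the limit along the sequence, then let $\epsilon\to0$. The matching lower bound is (11).

In the corollary, the uniform case follows from Corollary 9. In the non-uniform case, the difference of the self-informations of two independent blocks is a sum of $n$ i.i.d. terms with positive variance. Its magnitude tends to infinity in probability, so $\mathbb E[d]\to1$. Now apply (11) and Theorem 2. ∎

**Remark 14.** Corollary 13 places the asymptotic redundancy of non-uniform memoryless sources between $0.702$ and $1$. We have not determined whether it converges, and we do not expect the constant $1/8$ to be optimal.

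## V. Hardness of Computing the One-Cold Entropy

Theorem 2 extends the bounds for Huffman codes to every $\mathsf L$. Huffman's algorithm for the optimal value is unlikely to extend.

**Theorem 15.** *Computing $\bar H_\infty(S)$ exactly from rational probabilities is #P-hard under polynomial-time Turing reductions.*

*Proof.* Since (1) is homogeneous, we may use unnormalized weights $p_s$. For $\mathsf L=\infty$, (1) says that $U$ is the unique set function vanishing on singletons such that, for $|A|\ge2$,

$$\sum_i\big(U(A)-U(A\setminus A_i)\big)\le p(A)+U(A)\tag{12}$$

holds for every partition, with equality for at least one. A tree is optimal if and only if equality holds at all its nodes.

*Step 1: a solvable instance.* Fix integers $2\le m\le n$. Let symbol $0$ have weight $m$, and let the *light* symbols $1,\ldots,n$ have weight $1$. We claim that a set with $j\ge1$ light symbols has value $u_j$ if it omits $0$, and $v_j$ if it contains $0$, where

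$$u_j:=jh_{j-1},\qquad v_j:=u_j+m+\sum_{i=1}^j\min\{1,m/i\}.$$

For $j\ge2$, the increments are

$$u_j-u_{j-1}=h_{j-1}+1,\qquad v_j-v_{j-1}=h_{j-1}+1+\min\{1,m/j\}.$$

Both are strictly increasing in $j$, and the second is the larger.

Suppose $0\notin A$. The left side of (12) is at most $j(u_j-u_{j-1})=j+u_j$, with equality exactly for the partition into singletons.

Suppose $0\in A$, so the right side of (12) is $m+j+v_j$. The *split* into $\{0\}$ and $A\setminus\{0\}$ gives $2v_j-u_j\le m+j+v_j$, with equality exactly when $j\le m$. In any other partition, no block contains all the light symbols. Bounding each light symbol's contribution by the largest increment, the left side is at most

$$v_j-u_j+j(v_j-v_{j-1})=v_j+j+\min\{j,m\},$$

with equality exactly for singletons.

This proves the claim and identifies all optimal trees. They split when $0\in A$ and $j<m$. They may either split or use singletons when $0\in A$ and $j=m$. They use singletons at every other node.

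*Step 2: perturbation.* Given nonnegative integers $a_1,\ldots,a_n,t$, change the weights to $p_0=m+\eta t$ and $p_i=1+\eta a_i$, where

$$\eta:=\frac{(n!)^{-n}}{2n\,(1+t+\sum_ia_i)}.$$

These weights have polynomial bit length. Every tree has depth at most $n$, and $k-1\le n$ at each node. So every $\ell_s$ lies in $[0,n]$ and is a multiple of $(n!)^{-n}$. Distinct unperturbed costs therefore differ by at least $(n!)^{-n}$, while the perturbation adds less than half of that. Hence an optimal tree for the new weights is one of those found in Step 1.

First consider the tree that splits at every node where there is a choice. It has $\ell_0=h_n-h_m+1$. By symmetry and the value $v_n$, it has $\ell_i=h_{n-1}+m/n$ for $i\ge1$. Its cost $U_0$ under the new weights is thus computable in polynomial time.

Now switch to singletons at a node $\{0\}\cup B$ with $|B|=m$. The remaining time of symbol $0$ rises from $1$ to $1+1/m$. The two choices tie under the unperturbed weights, so by symmetry the remaining time of each symbol in $B$ falls by $1/m$. The cost of the subtree changes by $\eta(t-a(B))/m$, where $a(B):=\sum_{i\in B}a_i$.

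There are $(n-m)!$ nodes labelled $\{0\}\cup B$, and each enters the root cost with coefficient $m!/n!$. Therefore

$$U(\mathcal S)=U_0-\frac{\eta}{m\binom nm}\sum_{|B|=m}\max\{a(B)-t,\,0\}.$$

An algorithm for $\bar H_\infty$ thus computes the last sum. Subtracting its values at $t$ and $t+1$ gives the number of $m$-subsets with $a(B)>t$. Summing over $m$, with $m\le1$ handled directly, counts the solutions of a $0$–$1$ knapsack inequality. That problem is #P-hard (see [14]). ∎

**Remark 16.** Theorem 15 concerns the optimal value. It does not rule out an efficient rule for choosing an optimal partition at each node, and it leaves open the complexity for fixed finite $\mathsf L\ge3$.
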